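\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Cp}{cap}
\DeclareMathOperator{\sk}{sk}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\maj}{maj}
\DeclareMathOperator{\gain}{gain}
\newcommand{\algbox}[1]{\medskip\noindent\fbox{\begin{minipage}{0.97\textwidth}#1\end{minipage}}\medskip}

\title{A Local Clustering Algorithm with Nearly-Optimal Conductance and Nearly-Linear Running Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

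\begin{document}
\maketitle

\begin{abstract}
Spielman and Teng's algorithm \texttt{Nibble} finds a cluster near a given vertex in time nearly linear in the volume of its output. From a vertex in a set of conductance $\psi$, it only promises conductance about $\sqrt{\psi}$. Its successors for general clusters share this quadratic loss.

We remove almost all of the loss and keep the running time nearly linear. Fix $\epsilon>0$. From most vertices of any set of conductance $\psi$ and volume at most $k$, our algorithm finds a set of conductance $\psi^{1-\epsilon}\log^{O(1)}k$. Its running time is the volume of its output times a polynomial in $\log k$ and $1/\psi$. With a smaller $\epsilon$, it finds conductance $\psi\log^{O(1)}k$ at a cost of $\psi^{-O((\log\log(1/\psi))^{3})}\log^{O(1)}k$ per unit of output volume. We make no assumption about the internal structure of the set.
\end{abstract}

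\section{Introduction}

A local clustering algorithm receives one vertex of a very large graph. It must return a set of low conductance near that vertex, \emph{while paying only for what it returns}. Spielman and Teng~\cite{ST} gave the first such algorithm, \texttt{Nibble}. We show that the square in its conductance guarantee is not the price of this efficiency: the exponent $2$ can be replaced by $1+\epsilon$.

Section~\ref{sec:main} presents and analyzes our algorithm, \texttt{FlowNibble}. Section~\ref{sec:flow} supplies the three flow procedures that it calls.

\subsection{Local Clustering}

Suppose that we want a cluster of conductance $\phi$, and that we start at a typical vertex of a set $S$ of volume at most $k$. \texttt{Nibble} requires $S$ to have conductance $O(\phi^{2}/\log^{3}m)$, where $m$ is the number of edges. Its \emph{work/volume ratio}, the running time divided by the volume of the output, is $O(\phi^{-4}\log^{6}m)$.

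Andersen, Chung and Lang~\cite{ACL} improved both bounds using PageRank. Andersen and Peres~\cite{AP} improved the ratio further using evolving sets. Oveis Gharan and Trevisan~\cite{OT} and Kwok and Lau~\cite{KL} weakened the requirement to $O(\epsilon\phi^{2})$, at the expense of a factor $k^{\epsilon}$ in the ratio. Recent work has accelerated the computation of PageRank~\cite{WY,CWY,LXYZ}. In particular, Li, Xu, Yang and Zhou~\cite{LXYZ} obtain time $k^{1+o(1)}$ under the requirement $O(\phi^{2}/\log k)$. All of these requirements are quadratic in $\phi$.

Better conductance has been obtained when $S$ is well connected internally, or when one is given a seed set that has a large overlap with $S$~\cite{ZLM,OZ,WFHMR,FWY}. Orecchia and Zhu~\cite{OZ} pointed out the lack of a local algorithm with an unconditional polylogarithmic approximation guarantee.

We prove that, for every fixed $\epsilon>0$, it suffices for $S$ to have conductance $\phi^{1+\epsilon}/\log^{O(1)}k$. The work/volume ratio is polynomial in $\log k$ and $1/\phi$, and contains no factor of the form $k^{\epsilon}$. We also obtain a polylogarithmic approximation with a ratio that is still polylogarithmic in $k$, but slightly superpolynomial in $1/\phi$.

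\subsection{Nearly Linear-Time Algorithms}

Random walks lose a square because they take $t^{2}$ steps to cross a path of length $t$. Suppose that $S$ has $\Lambda$ boundary edges and has been cut into pieces along $F$ edges. Inside each piece we add \emph{links}, which are paths of low congestion that a walk may cross in one step. Links hardly increase the rate at which the walk leaves $S$. However, the accelerated walk yields a new partition with only about $\sqrt{\Lambda F}$ cut edges. After $O(\log(1/\epsilon))$ such levels, $F$ is close to $\Lambda$.

The difficulty is to do this in nearly-linear time. Pieces have very different sizes, and we cannot afford to ask of every explored vertex whether it lies in a large piece. So we never list a piece. We build links on a superset of it, and we check a link only when a walk tries to use it. We run few expensive walks and many cheap ones, and use minimum cuts to fill in what the expensive walks miss. The main step of the analysis, Lemma~\ref{lem:chain}, shows that a vertex needs expensive walks only if a single walk can discover it together with correspondingly many other vertices.

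Several ingredients are borrowed. Embedded expanders were used to improve on spectral bounds by Arora, Rao and Vazirani~\cite{ARV} and by Khandekar, Rao and Vazirani~\cite{KRV}. Our links follow R\"acke's hierarchies~\cite{Racke,RST}, and their analysis uses expander pruning~\cite{SW}. The random shifts are those of Miller, Peng and Xu~\cite{MPX}. Evaluating a global random object on demand is the method of partition oracles~\cite{HKNO}. The local use of Dinic's algorithm is due to Orecchia and Zhu~\cite{OZ}, and our final cut is in the style of Lang and Rao~\cite{LangRao}. Pushing minimum cuts outward by submodularity is familiar from important separators~\cite{Marx}.

\section{Clusters and Conductance}\label{sec:main}

Let $G=(V,E)$ be an unweighted undirected graph without isolated vertices. It is stored in adjacency arrays in which the two entries for an edge point to each other. We write $d(u)$ for the degree of $u$. The volume and the conductance of $S\subseteq V$ are
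\[
\mu(S)=\sum_{u\in S}d(u)\qquad\text{and}\qquad
\Phi(S)=\frac{|E(S,V-S)|}{\min(\mu(S),\mu(V-S))}.
\]
Algorithms that read all of $G$ can approximate the minimum conductance within $O(\sqrt{\log |V|})$~\cite{ARV}, and within a polylogarithmic factor in nearly-linear time~\cite{KRV,Peng}. Our concern is with clusters that are too small to pay for reading $G$. All logarithms are to the base $2$.

We will work in a graph $H$ of bounded degree. Replace each vertex $u$ by a \emph{gadget}, the Margulis graph on $\lceil\sqrt{d(u)}\rceil^{2}\le 4d(u)$ vertices. A gadget has degree at most $8$ and edge expansion at least an absolute constant $h_{0}\in(0,1]$~\cite{GG}. Attach the edges at $u$ to distinct vertices of its gadget. The resulting graph $H$ has maximum degree at most $\Delta=9$, and its neighbors can be computed on demand. We call its vertex set $\Omega$. For $X,Y\subseteq\Omega$, we write $\partial X$ for the set of edges leaving $X$ and $e(X,Y)$ for the number of edges between $X$ and $Y$.

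Let $\maj(X)$ be the set of vertices of $G$ that have more than half of their gadget in $X$. Moving at most $|\partial X|/h_{0}$ vertices turns $X$ into the union of these gadgets, and each moved vertex has at most one edge leaving its gadget. So, for $\phi<1$,
\begin{equation}\label{eq:round}
|\partial X|\le\frac{h_{0}\phi}{16}|X|
\ \Longrightarrow\
\mu(\maj X)\ge\frac{|X|}{8}\ \text{ and }\ |E(\maj X,V-\maj X)|\le\phi\,\mu(\maj X).
\end{equation}

\subsection{The Algorithm \texttt{FlowNibble}}

The parameters are a volume bound $k\ge4$, a target conductance $\phi\in[1/k,1)$, and $\epsilon\in(0,1/2]$. We assume $\epsilon\ge1/\log k$, as raising $\epsilon$ to this value changes $\phi^{1+\epsilon}$ by a factor of at most $2$. Set $L=\lceil\log(2/\epsilon)\rceil$.

We use six absolute integer constants. They are chosen in the following order, each large in terms of the earlier ones.
\[
\begin{tabular}{l||l|l}
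constant & quantity it determines & where needed\\ \hline
$c_{1}$ & the congestion $\ell^{c_{1}}$ of links & Lemma~\ref{lem:shortcut}\\
$c_{2}$ & $p=\ell^{-c_{2}}$ & Lemma~\ref{lem:oneround}\\
$c_{3}$ & $\beta=\ell^{c_{3}}$ & Lemmas~\ref{lem:chain} and~\ref{lem:pieces}\\
$c_{4}$ & $\lambda$, the least power of $2$ that is at least $\phi^{1+\epsilon}\ell^{-c_{4}}$ & Section~\ref{sec:proof}\\
$c_{5}$ & $\Gamma=(\ell/\lambda)^{c_{5}}$ & Lemma~\ref{lem:cost} onward\\
$c_{6}$ & $\ell=\lceil c_{6}\log^{2}k\rceil$ & \eqref{eq:ell}
\end{tabular}
\]
An exponent written $O(1)$ may depend on $c_{1}$ and $c_{2}$, but on nothing else. We set $\delta=\ell^{-2}$ and
\[
M_{0}=1,\quad M_{i+1}=\Gamma^{i+1}M_{i},\qquad
W_{0}=\Gamma,\quad W_{i+1}=\Gamma^{i+1}M_{i+1}W_{i}.
\]
Then $W_{L}=\Gamma^{O(L^{3})}$. As $L\le\log\log k+2$ and $\log\Gamma=O(\log k+\log\ell)$, a large $c_{6}$ ensures
\begin{equation}\label{eq:ell}
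128k^{2}W_{L}\le2^{\ell}.
\end{equation}
A \emph{scale} is a power of $2$ in $[1,2^{\ell}]$. A probability is \emph{overwhelming} if it is at least $1-2^{-\ell^{2}}$.

We now state the guarantees of the flow procedures, which we prove in Section~\ref{sec:flow}. Given $X\subseteq\Omega$, edge weights $w$, and $Z\subseteq\Omega-X$, let
\[
\gain_{\eta}(Z)=w(\partial X)-w(\partial(X\cup Z))-\eta|Z|.
\]

\begin{lemma}[\texttt{Cut}]\label{lem:cut}
Let $\eta\in(0,1]$ and the weights $w(e)\in[1,\Delta+1]$ be integer multiples of $\gamma$. Given $\partial X$ and a membership test for $X$, $\mathtt{Cut}(X,w,\eta,\gamma)$ returns a set $Z$ with
\[
\gain_{\eta}(Z)\ge\max_{Z'}\gain_{\eta}(Z')-\gamma|Z|.
\]
It runs in time $n((\log n)/\gamma)^{O(1)}$, where $n=|\partial X|+4$.
\end{lemma}

\begin{lemma}[\texttt{Grow}]\label{lem:grow}
For $|K|\le2^{2\ell}$, $\mathtt{Grow}(K)$ returns a set $X\supseteq K$ in time $|K|(\ell/\lambda)^{O(1)}$. For every $D\subseteq\Omega$, there is a set $Y$ with $K\cap D\subseteq Y\subseteq X\cap D$ and
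\[
e(Y,D-Y)\le e(Y,\Omega-D)+\lambda|D|.
\]
\end{lemma}

For a function $f$ from $\Omega$ to a Euclidean space and a path $\pi$ with ends $x$ and $y$, we write $\nabla_{\pi}f=\|f(x)-f(y)\|$. A family of paths is \emph{light} if it uses each edge at most twice.

\begin{lemma}[\texttt{Shortcut}]\label{lem:shortcut}
For $|X|\le2^{2\ell}$, $\mathtt{Shortcut}(X)$ returns, in time $|X|\ell^{O(1)}$, a multiset of paths in $H[X]$ called links. Each link has at most $1/\lambda$ edges, and each vertex lies on at most $\ell^{c_{1}}$ links. With overwhelming probability, every $Y\subseteq X$ has a subset $Y^{*}$ of size at most $\ell^{O(1)}(|\partial Y|+\lambda|Y|)$ such that, for every light family $\mathcal P$ in $H[Y-Y^{*}]$ and every $f$,
\[
\sum_{\pi\in\mathcal P}(\nabla_{\pi}f)^{2}\le\ell^{O(1)}\sum_{\text{links }\pi\text{ in }H[Y]}(\nabla_{\pi}f)^{2}.
\]
\end{lemma}

For each level $0\le i\le L$ and all scales $B$ and $N$, we will define two objects.
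\begin{itemize}
\item The \emph{network} $P_{i}^{B}$ is a symmetric stochastic matrix on $\Omega$. It is not random.
\item The \emph{system} $\cA_{i}^{N}$ is a random finite indexed family of subsets of $\Omega$, called \emph{clouds}. A cloud $A$ comes with an \emph{envelope} $X_{A}\supseteq A$ and a distribution $\sigma_{A}$ on $\Omega$. A \emph{query} at $y$ returns the names and envelopes of the clouds that contain $y$.
\end{itemize}
An \emph{$\alpha$-walk} in a network $P$ stops before each step with probability $\alpha/(1+\alpha)$. The distribution of its end is given by the symmetric stochastic matrix
\[
\Pi_{\alpha}=\alpha(\alpha I+\cL)^{-1},\qquad\text{where }\cL=I-P.
\]
The algorithm cuts off each walk after $\ell^{4}/\lambda$ steps. This affects a walk with probability at most $2^{-\ell^{4}}$, as we always have $\alpha\ge\lambda$.

The system $\cA_{0}^{1}$ consists of the singletons, each being its own envelope and carrying the point mass. For $N>1$, the system $\cA_{0}^{N}$ is empty.

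Higher levels are built from \emph{environments}. A \emph{type} is a tuple $\theta=(i+1,B,N',N,\alpha)$ in which $0\le i<L$, the numbers $B\le N'\le N$ are scales, and $\alpha\in[\lambda,1]$ is a power of $2$. We call $i+1$ its level, $B$ its budget, and $N$ its scale. Let $J=\ell^{O(1)}$ be the number of types.

\algbox{
\textbf{An environment of type $(i+1,B,N',N,\alpha)$.} All walks are in $P_{i}^{B}$, and $\tau=N'/N$.
\begin{enumerate}
\item Draw a copy $\cA$ of $\cA_{i}^{N'}$. Make each of its clouds a \emph{root} independently with probability $\tau$. Give each root an independent \emph{shift} $\xi_{A}=\min(\delta n_{A},1/8)$, where $\Pr[n_{A}\ge t]=0.9^{t}$ for $t=0,1,\dotsc$. The \emph{score} of a cloud $A$ is the function
\[
s_{A}=\Pi_{\alpha}\min\Bigl(1,\frac{4}{\lambda\tau}\Pi_{\lambda}\one_{A}\Bigr).
\]
\item Each vertex $y$ runs $\ell^{10}$ $\alpha$-walks. From the end of each, it runs $\ell^{10}/(\lambda\tau)$ $\lambda$-walks and queries $\cA$ at their ends. Replacing $\Pi_{\alpha}$ and $\Pi_{\lambda}$ by the empirical averages gives estimates $\hat s_{A}(y)$ for all $A$. The \emph{candidates} of $y$ are the roots with $\hat s_{A}(y)\ge1/10$, unless there are more than $\ell^{4}\Gamma^{i}/\lambda$ of these, in which case $y$ has none. The \emph{owner} of $y$ is the candidate, if any, that maximizes $\hat s_{A}(y)+\xi_{A}$, with ties broken by name.
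\item For a root $A$, let $\sigma_{A}^{+}$ be the distribution obtained by sampling from $\sigma_{A}$, running a $\lambda$-walk, and then running an $\alpha$-walk. For each scale $N''\in[N',NM_{i+1}]$, draw a fresh copy of $\cA_{i}^{N''}$ and query it at $\lceil NM_{i+1}/N''\rceil$ samples from $\sigma_{A}^{+}$. The \emph{skeleton} $\sk(A)$ is the union of the envelopes returned.
\item The \emph{region} of a root is $\reg(A)=\mathtt{Grow}(\sk(A))$, and its links are $\mathtt{Shortcut}(\reg(A))$. A link of $A$ is \emph{active} if $A$ owns all of its vertices.
\item Each root yields the cloud $A^{+}=\{y\in\sk(A):A\text{ is a candidate of }y\}$, with envelope $\sk(A)$ and distribution $\sigma_{A}^{+}$.
\end{enumerate}}

Distinct vertices in step 2, and distinct roots in steps 3 and 4, use independent randomness. An environment is defined on all of $\Omega$, but we generate only the parts that are asked for, and we store them so that later answers are consistent.

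The system $\cA_{i+1}^{N}$ consists of a copy of $\cA_{i}^{N}$, together with the clouds $A^{+}$ of $1/p$ independent environments of each type of level $i+1$ and scale $N$.

A step of $P_{i}^{B}$ from $x$ first chooses uniformly among $J+1$ options: the graph $H$, or one of the types.
\begin{itemize}
\item If it chooses $H$, it picks a uniform $t\in\{1,\dotsc,\Delta\}$ and crosses the $t$-th edge at $x$, if there is one.
\item If it chooses a type of level at most $i$ and scale at most $B$, it draws a fresh environment of that type and a uniform $t\in\{1,\dotsc,\ell^{c_{1}}\}$. It crosses the $t$-th active link that ends at $x$, if there is one.
\end{itemize}
In all other cases it stays at $x$.

A \emph{level-$j$ ensemble} consists of $\ell/p$ independent environments of each type of level $j$. We write $T=\ell^{O(1)}$ for the number of environments in an ensemble.

\algbox{
$C=\mathtt{FlowNibble}(G,v,\phi,\epsilon,k,b)$, where $v\in V$ and $b$ is an integer with $1\le2^{b}\le k$.
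\begin{enumerate}
\item Set $X=\emptyset$. Repeat $5\ell$ times:
\begin{enumerate}
\item Choose a uniform vertex $y$ in the gadget of $v$, and a fresh level-$L$ ensemble.
\item In each of its environments of scale at most $2^{b+5}M_{L}$, add to $X$ the regions of all the candidates of $y$.
\end{enumerate}
\item If $|X|<2^{b}$, return $\emptyset$. Otherwise, let $\eta$ and $\gamma$ be the largest powers of $2$ with $\eta\le h_{0}\phi/16$ and $\gamma\le\eta2^{b}/(4|X|)$.
\item Set $C'=X-\mathtt{Cut}(\Omega-X,1,\eta,\gamma)$ and $C=\maj(C')$.
\item If $2^{b}\le\mu(C)\le\mu(V)/2$ and $\Phi(C)\le\phi$, return $C$. Otherwise, return $\emptyset$.
\end{enumerate}}

\begin{theorem}[\texttt{FlowNibble}]\label{thm:main}
There is an absolute constant $c$ for which the following holds. Let
\[
f_{\epsilon}(\phi)=\frac{\phi^{1+\epsilon}}{\log^{c}k}
\qquad\text{and}\qquad
W=\Bigl(\frac{\log k}{\phi}\Bigr)^{c\log^{3}(1/\epsilon)}.
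\]
The running time of $\mathtt{FlowNibble}$ is always at most $2^{b}W$, and the algorithm has these properties.
\begin{itemize}
\item[\rm(N.1)] A non-empty output $C$ satisfies $\Phi(C)\le\phi$ and $2^{b}\le\mu(C)\le\mu(V)/2$.
\item[\rm(N.2)] Let $S\subseteq V$ satisfy
\[
\mu(S)\le\min\bigl(k,\mu(V)/(2W)\bigr)\qquad\text{and}\qquad\Phi(S)\le f_{\epsilon}(\phi).
\]
Then $S$ has disjoint subsets $S_{b}^{g}$, for $1\le 2^{b}\le\mu(S)$, such that
\begin{itemize}
\item[\rm(N.2.a)] their total volume is at least $(9/10)\mu(S)$, and
\item[\rm(N.2.b)] if $v\in S_{b}^{g}$, then with probability at least $9/10$ the output for $v$ and $b$ satisfies $\mu(C\cap S)\ge2^{b}$.
\end{itemize}
\end{itemize}
\end{theorem}

If we try $b=0,1,2,\dotsc$ and stop at the first non-empty output $C$, the total time is at most $2W\mu(C)$.

\begin{corollary}[Polylogarithmic approximation]
For a suitable $\epsilon$, the conclusions of Theorem~\ref{thm:main} hold with $\phi/\log^{c+1}k$ in place of $f_{\epsilon}(\phi)$, and with $W\le(\log k)^{2c}\,\phi^{-2c(\log\log(4/\phi))^{3}}$.
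\end{corollary}
\begin{proof}
If $\phi\ge1/\log k$, take $\epsilon=1/2$. Otherwise take $\epsilon=1/\log(4/\phi)$, so that $\phi^{\epsilon}\ge1/2$.
\end{proof}

We note the limits of these results. We have not optimized $c$, and the improvement over the quadratic bounds begins only when $\phi$ is below an inverse power of $\log k$. We do not obtain a polylogarithmic approximation with a ratio that is polynomial in $1/\phi$. Unlike \texttt{Nibble}, our algorithm is randomized, and it promises overlap with $S$ only for the right value of $b$. Finally, (N.2) omits sets of volume above $\mu(V)/(2W)$. For those, time $O(W\mu(S))$ suffices to read the whole graph, so the problem is no longer local.

\subsection{Basic Inequalities about Random Walks}

For a symmetric stochastic matrix $P$ and a scalar or vector function $f$, let
\[
\cE(f)=\sum_{\{x,y\}}P(x,y)\|f(x)-f(y)\|^{2},\qquad
\cE_{\alpha}(f)=\cE(f)+\alpha\sum_{x}\|f(x)\|^{2}.
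\]
The \emph{capacity} of a set is $\Cp_{\alpha}(K)=\min\{\cE_{\alpha}(\chi):\chi\ge1\text{ on }K\}$. The minimizer, called the \emph{potential} of $K$, takes values in $[0,1]$. We write $\cE(f;P)$ and $\Cp_{\alpha}(K;P)$ when we need to name the matrix. Capacity is non-decreasing in $K$, in $\alpha$, and in the off-diagonal entries of $P$. Taking the maximum of two potentials shows that it is subadditive.

\begin{proposition}[Networks]\label{pro:net}
The matrix $P_{i}^{B}$ is symmetric, and its off-diagonal entries are non-decreasing in $i$ and $B$. It satisfies $\cE(\one_{X})\le|\partial X|$ for all $X$. Each of the following is at most $\ell^{O(1)}\cE(f;P_{i}^{B})$:
\begin{itemize}
\item the sum of $(\nabla_{e}f)^{2}$ over the edges of $H$;
\item the expected sum of $(\nabla_{\pi}f)^{2}$ over the active links of an environment of level at most $i$ and scale at most $B$.
\end{itemize}
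\end{proposition}
\begin{proof}
Given the environment, a step moves from $x$ to $y\ne x$ with probability $\ell^{-c_{1}}$ times the number of active links joining them. This is symmetric in $x$ and $y$. All active links through a vertex belong to its owner, so at most $\ell^{c_{1}}|\partial X|$ of them cross $\partial X$. The claims follow by averaging over environments and options.
\end{proof}

\begin{proposition}[Random sets]\label{pro:random}
If a random set $K$ contains each vertex of $R$ with probability at least $q$, then $\Cp_{\alpha}(R)\le q^{-2}\,\Ex\Cp_{\alpha}(K)$.
\end{proposition}
\begin{proof}
Let $\chi$ be the potential of $K$. Then $\Ex\chi/q\ge1$ on $R$, and $\cE_{\alpha}$ is a convex quadratic form.
\end{proof}

The next proposition will show that a sparse sample of clouds gives high scores to many vertices.

\begin{proposition}[High scores]\label{pro:bump}
Let $Z$ be a set of at most $4k$ vertices with $\Cp_{\lambda}(Z)\le\kappa$, partitioned into non-empty sets $Z_{a}$. For all powers of two $\tau\in[1/(32k),1]$ and $\alpha\in[\lambda,1]$, there are sets $K_{a}^{\tau,\alpha}\subseteq Z$ such that
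\begin{itemize}
\item[\rm(a)] $\Pi_{\alpha}\min\bigl(1,\frac{4}{\lambda\tau}\Pi_{\lambda}\one_{Z_{a}}\bigr)\ge1/2$ on $K_{a}^{\tau,\alpha}$;
\item[\rm(b)] $\sum_{a}\Cp_{\alpha}(K_{a}^{\tau,\alpha})\le256\kappa/\tau$;
\item[\rm(c)] for at least half of the $y\in Z$, there is a pair $(\tau,\alpha)$ for which $y$ lies in at least $1/(8\ell^{2}\tau)$ of the sets $K_{a}^{\tau,\alpha}$.
\end{itemize}
\end{proposition}
\begin{proof}
Assume $Z\ne\emptyset$, and set
\[
\nu=8\kappa/|Z|,\qquad Q=\cL+\lambda I+\nu\,\mathrm{diag}(\one_{Z}),\qquad u_{a}=\nu Q^{-1}\one_{Z_{a}}.
\]
As $Q^{-1}$ is non-negative and $Q\one\ge\nu\one_{Z}$, we have $u_{a}\ge0$ and $u=\sum_{a}u_{a}\le1$. The function $u$ minimizes $\cE_{\lambda}(u)+\nu\sum_{y\in Z}(1-u(y))^{2}$, and the potential of $Z$ shows that the minimum is at most $\kappa$. So $u\ge1/2$ on at least half of $Z$.

The function $(2/\lambda)\Pi_{\lambda}\one_{Z_{a}}-u_{a}$ is non-negative on $Z_{a}$, and its image under $\cL+\lambda I$ is non-negative off $Z_{a}$. It therefore has no negative minimum. That is,
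\begin{equation}\label{eq:maxp}
u_{a}\le(2/\lambda)\Pi_{\lambda}\one_{Z_{a}}.
\end{equation}

Fix $\tau$. Let $w_{a}=\min(u_{a},\tau)$ and $\psi_{a}=\max(0,2w_{a}/\tau-1)$. Comparing term by term gives $\cE_{\lambda}(w_{a})\le w_{a}^{T}Qu_{a}\le\nu\tau|Z_{a}|$. Hence $\sum_{a}\cE_{\lambda}(\psi_{a})\le32\kappa/\tau$.

If $u_{a}(y)\ge\tau$, then $\psi_{a}(y)=1$, and so $\Pi_{1}\psi_{a}(y)\ge1/2$. Put each such $y\in Z$ into $K_{a}^{\tau,\alpha}$ for the least allowed $\alpha$ with $\Pi_{\alpha}\psi_{a}(y)\ge1/2$. Part (a) follows from \eqref{eq:maxp} and $\psi_{a}\le\min(1,2u_{a}/\tau)$.

For (b), it suffices to show $\Cp_{\alpha}(K_{a}^{\tau,\alpha})\le8\cE_{\lambda}(\psi_{a})$. This is clear if $\alpha=\lambda$. Otherwise, $f=\psi_{a}-\Pi_{\alpha/2}\psi_{a}$ is at least $1/2$ on this set, and
\[
\cE_{\alpha}(f)\le2\cE_{\alpha/2}(f)=2\psi_{a}^{T}\cL^{2}\bigl(\cL+\tfrac{\alpha}{2}I\bigr)^{-1}\psi_{a}\le2\cE(\psi_{a}).
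\]

For (c), let $u(y)\ge1/2$. The terms $u_{a}(y)$ below $1/(16k)$ add up to at most $1/4$. There are at most $\ell$ values of $\tau$, so for one of them the terms in $[\tau,2\tau)$ add up to at least $1/(4\ell)$. There are then at least $1/(8\ell\tau)$ such terms, and at least a $1/\ell$ fraction of them share the same $\alpha$.
\end{proof}

Let $\cF$ be a family of roots in an environment. Define
\[
t_{\cF}=\max\Bigl(1/4,\ \max_{A\in\cF}(s_{A}+\xi_{A})\Bigr),
\qquad g_{A}^{\cF}=t_{\cF}-t_{\cF-\{A\}}\quad(A\in\cF).
\]
We call $g_{A}^{\cF}$ the \emph{margin} of $A$. The margins of distinct roots have disjoint supports, and $g_{A}^{\cF}(y)>0$ implies $s_{A}(y)>1/8$. The following form of the Caccioppoli inequality shows that margins are smooth, however many roots compete.

\begin{proposition}[Smooth margins]\label{pro:margin}
In an environment of type $(i+1,B,N',N,\alpha)$, every family $\cF$ of roots and every scalar function $\chi$ satisfy, in $P_{i}^{B}$,
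\[
\sum_{A\in\cF}\cE_{\alpha}(\chi g_{A}^{\cF})\le200\,\cE_{\alpha}(\chi).
\]
In particular, $\sum_{A}\Cp_{\alpha}(\{y\in K:g_{A}^{\cF}(y)\ge\delta\})\le200\delta^{-2}\Cp_{\alpha}(K)$ for every set $K$.
\end{proposition}
\begin{proof}
A score has the form $s=\Pi_{\alpha}f$ with $0\le f\le1$, so $\cL s=\alpha(f-s)\le\alpha$. This inequality survives adding constants and taking maxima. So for every $\mathcal I\subseteq\cF$, the function $t=t_{\mathcal I}$ satisfies $\cL t\le\alpha$ and $0\le t\le2$. Expanding the squares gives
\[
\cE(\chi t)=(\chi^{2}t)^{T}\cL t+\sum_{\{x,y\}}P(x,y)t(x)t(y)(\chi(x)-\chi(y))^{2}
\le2\alpha\|\chi\|^{2}+4\cE(\chi).
\]

Let $\mathcal I$ be a uniformly random subset of $\cF$. Fix $x$ and $y$, and write $\nabla f=f(x)-f(y)$. With probability at least $1/4$, $t_{\mathcal I}$ agrees with $t_{\cF}$ at both $x$ and $y$. For any $A$, with probability at least $1/8$ it agrees with $t_{\cF-\{A\}}$ at both. Thus
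\[
(\nabla(\chi g_{A}^{\cF}))^{2}\le2(4+8)\,\Ex(\nabla(\chi t_{\mathcal I}))^{2}.
\]
The left side vanishes for all but two roots $A$. Hence $\sum_{A}\cE(\chi g_{A}^{\cF})\le96\alpha\|\chi\|^{2}+192\cE(\chi)$. As also $\sum_{A}\|\chi g_{A}^{\cF}\|^{2}\le4\|\chi\|^{2}$, the first claim follows. For the second, let $\chi$ be the potential of $K$.
\end{proof}

\subsection{The Analysis of \texttt{FlowNibble}}

The analysis has three steps. In the first, we show that environments are cheap to evaluate and that their estimates are accurate. In the second, we assign to each vertex of the target set one type at each level. In the third, we use these types to cut the target set into pieces whose total boundary shrinks from level to level.

Throughout, we fix a non-empty set $S\subseteq\Omega$ with
\begin{equation}\label{eq:S}
|S|\le4k\qquad\text{and}\qquad|\partial S|\le\Lambda,\quad\text{where }\Lambda=\lambda|S|.
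\end{equation}

\subsection*{Step 1: Environments and their properties}

\begin{lemma}[Cost]\label{lem:cost}
Each vertex lies in at most $\Gamma^{i}$ clouds of $\cA_{i}^{N}$. A query to $\cA_{i}^{N}$, or a sample from the distribution of one of its clouds, takes time at most $NW_{i}$. A step of $P_{i}^{B}$ takes time at most $BW_{i}$. In an environment of level $i$ and scale $N$, the candidates of a vertex and their regions can be found in time $NW_{i}$.
\end{lemma}
\begin{proof}
We use induction, the case $i=0$ being trivial. At level $i+1$, a vertex lies in at most $\Gamma^{i}+(J/p)\ell^{4}\Gamma^{i}/\lambda\le\Gamma^{i+1}$ clouds.

In the following time bounds we omit factors $(\ell/\lambda)^{O(1)}$, which include the cost of storing answers in search trees. Recall that $B\le N'\le N''$. The estimates at one vertex cost $N'W_{i}/\tau=NW_{i}$. A sample from $\sigma_{A}^{+}$ costs $N'W_{i}$. A skeleton costs $(NM_{i+1}/N'')\cdot N''W_{i}=NM_{i+1}W_{i}$, and this also bounds its size. By Lemmas~\ref{lem:grow} and~\ref{lem:shortcut}, the region and the links cost the same.

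A query needs the skeletons of $\Gamma^{i}(\ell/\lambda)^{O(1)}$ candidates. A step needs the links of one owner, and the owners of $O(\ell^{c_{1}}/\lambda)$ vertices. For large $c_{5}$, each total is at most $N\Gamma^{i+1}M_{i+1}W_{i}=NW_{i+1}$. By \eqref{eq:ell}, all the sets involved have size at most $2^{2\ell}$.
\end{proof}

It follows that in an environment of level $i+1$, for every $y$,
\begin{equation}\label{eq:sum}
\sum_{A\in\cA}s_{A}(y)\le\frac{4\Gamma^{i}}{\lambda\tau}\le2^{3\ell}.
\end{equation}
We write $\cF_{\mathrm{all}}$ for the family of all roots.

\begin{lemma}[Accuracy]\label{lem:acc}
Fix a vertex $y$. With overwhelming probability, an environment of level $i+1$ and scale $N$ has the following properties.
\begin{itemize}
\item[\rm(a)] Every root with $s_{A}(y)\ge1/8$ is a candidate of $y$, and every candidate has $s_{A}(y)\ge1/20$. If $g_{A}^{\cF_{\mathrm{all}}}(y)\ge\delta/2$, then $A$ owns $y$.
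\item[\rm(b)] Every root with $s_{A}(y)\ge1/20$ has $\sigma_{A}^{+}(y)\ge1/(N\Gamma^{i+1})$.
\end{itemize}
\end{lemma}
\begin{proof}
If $Z$ is a sum of independent variables in $[0,4\ell^{-10}]$ and has mean $q$, then
\[
\Pr\bigl[\,|\min(Z,1)-\min(q,1)|>\delta/10\,\bigr]\le q\,2^{-\ell^{4}}.
\]
Indeed, the Chernoff bounds give $e^{-\Omega(\ell^{6})}$ when $q\ge\delta/100$, and $(10eq/\delta)^{\delta\ell^{10}/40}$ otherwise. Condition on $\cA$, and apply this inequality to the inner and the outer averages in step 2. In each case, the means add up over all clouds to at most $2^{3\ell}$. So, allowing also for walks that are cut off, all estimates at $y$ are within $\delta/5$ of the scores, except with probability $2^{O(\ell)-\ell^{4}}$.

By \eqref{eq:sum}, the number of roots with $s_{A}(y)\ge1/20$ is binomial with mean at most $80\Gamma^{i}/\lambda$. It exceeds $\ell^{4}\Gamma^{i}/\lambda$ with probability at most $2^{-\ell^{4}}$. Thus (a) fails with probability at most $2^{-\ell^{3}}$.

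Call $y$ \emph{faulty} in $\cA_{i}^{N}$ if some cloud $A\ni y$ has $\sigma_{A}(y)<1/(N\Gamma^{i})$. Along with (b), we prove by induction that this has probability at most $\zeta_{i}=2^{3i\ell-\ell^{3}}$. No vertex is faulty at level $0$. Let $D$ be the set of faulty vertices of $\cA$. Then $\one_{A}\le N'\Gamma^{i}\sigma_{A}+\one_{D}$ for every $A\in\cA$, and so
\[
s_{A}(y)\le\frac{4N\Gamma^{i}}{\lambda}\,\Pi_{\alpha}\Pi_{\lambda}\sigma_{A}(y)+\frac{4}{\lambda\tau}\,\Pi_{\alpha}\Pi_{\lambda}\one_{D}(y).
\]
The last term does not depend on $A$. By Markov's inequality, it exceeds $1/40$ with probability at most $160\cdot2^{2\ell}\zeta_{i}$. If it does not, then $s_{A}(y)\ge1/20$ implies
\[
\sigma_{A}^{+}(y)\ge\frac{\lambda}{160N\Gamma^{i}}-2^{1-\ell^{4}}\ge\frac{1}{N\Gamma^{i+1}},
\]
which is (b). When (a) and (b) hold, no cloud $A^{+}$ makes $y$ faulty. A union bound over the $\ell^{O(1)}$ constituents of $\cA_{i+1}^{N}$ completes the induction.
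\end{proof}

\begin{lemma}[Clear winners]\label{lem:win}
Fix $\cA$, the roots, and a family $\cF$ of roots, one of which has $s_{A}(y)\ge1/2$. With probability at least $4/5$ over the shifts, some $A\in\cF$ has $g_{A}^{\cF}(y)\ge\delta$.
\end{lemma}
\begin{proof}
Roots with $s_{A}(y)\le1/8$ do not affect the margins at $y$. By \eqref{eq:sum}, at most $2^{3\ell+3}$ others remain, so the cap of $1/8$ alters one of their shifts with probability less than $1/10$. Without the cap, shifts are memoryless. So the probability that $s_{A}(y)+\xi_{A}$ exceeds all its competitors by at least $\delta$ is at least $0.9$ times the probability that it attains the maximum. Now sum over $A$, and note that the maximum is at least $1/2\ge1/4+\delta$.
\end{proof}

\subsection*{Step 2: Assigning types to the vertices of $S$}

In an environment of type $\theta=(i+1,B,N',N,\alpha)$, for $R\subseteq S$, let $\cF_{R}$ be the family of roots $A$ with $|A\cap R|\ge N'/M_{i}$. By Lemma~\ref{lem:cost}, at most $\Gamma^{i}M_{i}|R|/N'$ clouds satisfy this inequality. Therefore
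\begin{equation}\label{eq:few}
\frac{N}{M_{i+1}}\;\Ex|\cF_{R}|\le\frac{|R|}{\Gamma}.
\end{equation}
We abbreviate $\Cp_{\alpha}(\,\cdot\,;P_{i}^{B})$ to $\Cp_{\theta}$.

\begin{definition}[Anchored and ready]
Let $y\in K\subseteq S$. We say that $y$ is \emph{$(i,N)$-anchored in $K$} if, with probability at least $1/2$, it lies in a cloud $A$ of $\cA_{i}^{N}$ with $|A\cap K|\ge N/M_{i}$.

A family $\cF$ of roots \emph{captures} $y$ if some $A\in\cF$ has $g_{A}^{\cF}(y)\ge\delta$ and $y\in\sk(A)$. We say that $y$ is \emph{$\theta$-ready} if, with probability at least $p$ over an environment of type $\theta$, both $\cF_{\mathrm{all}}$ and $\cF_{S}$ capture $y$.
\end{definition}

Being anchored and being ready are not random events. An anchored vertex stays anchored when $K$ or $i$ increases, and it always satisfies $N\le M_{i}|K|$.

\begin{definition}[Chains]
A \emph{chain of length $i$} for $y$ is a sequence of types $\theta_{1}(y),\dotsc,\theta_{i}(y)$, of levels $1,\dotsc,i$, such that $y$ is ready for each of them and the scale of each is at most the budget of the next. The \emph{scale} of the chain is that of its last type, or $1$ if $i=0$. An assignment of such chains to a set of vertices has \emph{weight}
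\[
\max_{j\le i}\ \max_{\theta}\ \beta^{\,j-i}\Cp_{\theta}(\{y:\theta_{j}(y)=\theta\}),
\]
which we take to be $0$ if $i=0$.
\end{definition}

Weight does not increase when an assignment is restricted, and it is subadditive when assignments are combined.

\begin{lemma}[Anchored or cheap]\label{lem:chain}
Let $0\le i\le L$, let $K\subseteq S$, and let $B$ be a scale. The vertices of $K$ that are not $(i,N)$-anchored in $K$ for any scale $N\ge B$ can be assigned chains of length $i$ and scale less than $B$, with weight at most $\beta\Cp_{\lambda}(K;P_{i}^{B})$.
\end{lemma}

We prove this by induction on $i$, treating a $1/\ell^{O(1)}$ fraction of the vertices at a time.

\begin{lemma}[One round]\label{lem:oneround}
Assume Lemma~\ref{lem:chain} for some $i<L$. Let $R\subseteq S$ be non-empty, let $B$ be a scale, and let $\kappa=\Cp_{\lambda}(R;P_{i}^{B})$. There is a set $R^{*}\subseteq R$ of size at least $|R|/\ell^{O(1)}$ for which one of the following holds.
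\begin{itemize}
\item[\rm(i)] The vertices of $R^{*}$ can be assigned chains of length $i$ and scale less than $B$, with weight at most $\ell^{O(1)}\beta\kappa$.
\item[\rm(ii)] For some type $\theta=(i+1,B,N',N,\alpha)$, every vertex of $R^{*}$ is $\theta$-ready and $(i+1,N)$-anchored in $R$, and $\Cp_{\theta}(R^{*})\le\ell^{O(1)}\kappa$.
\end{itemize}
\end{lemma}
\begin{proof}
All capacities are in $P_{i}^{B}$. Apply Lemma~\ref{lem:chain} to $R$ and $B$. If at least half of $R$ receives chains, then (i) holds. Otherwise, associate with each remaining vertex the \emph{least} scale $N'\ge B$ at which it is $(i,N')$-anchored in $R$. Some value $N'$ is shared by a set $R_{1}$ of at least $|R|/(2\ell+2)$ vertices.

\medskip\noindent\emph{Choosing the type.}
Draw a copy $\cA$ of $\cA_{i}^{N'}$. Let $Z$ be the set of vertices of $R_{1}$ that lie in a cloud $A$ with $|A\cap R|\ge N'/M_{i}$. Then $\Ex|Z|\ge|R_{1}|/2$. Assign each vertex of $Z$ to one such cloud, and apply Proposition~\ref{pro:bump} to the resulting sets $Z_{A}\subseteq A$.

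Given $(\tau,\alpha)$, choose roots with probability $\tau$, and let $K$ be the union of the sets $K_{A}^{\tau,\alpha}$ over the roots. By part (c), at least half of the vertices of $Z$ have a pair $(\tau,\alpha)$ for which they enter $K$ with probability at least $1/(16\ell^{2})$. There are at most $\ell^{2}$ pairs. So we can fix one pair, not depending on $\cA$, for which
\[
\Ex|K|\ge\frac{|R_{1}|}{64\ell^{4}}\qquad\text{and}\qquad\Ex\Cp_{\alpha}(K)\le256\kappa,
\]
the second bound coming from part (b). Set $N=N'/\tau$. As $N'\le4kM_{i}$, inequality \eqref{eq:ell} shows that $N$ is a scale. This defines $\theta$. We complete $\cA$ and the roots to an environment of type $\theta$.

\medskip\noindent\emph{Forming cells.}
Consider the three families $\cF_{R}\subseteq\cF_{S}\subseteq\cF_{\mathrm{all}}$. By part (a) of Proposition~\ref{pro:bump}, each $y\in K$ has score at least $1/2$ for some root in $\cF_{R}$. By Lemma~\ref{lem:win}, with probability at least $2/5$ each of the three families has a root of margin at least $\delta$ at $y$. We call these roots the \emph{winners} of $y$.

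Take the vertices of $K$ that have all three winners and satisfy Lemma~\ref{lem:acc}(b), and group them into \emph{cells} according to their triple of winners. The cells depend only on step 1 of the environment. Their expected total size is at least $q|R|$, where $q=\ell^{-6}$. Three applications of Proposition~\ref{pro:margin} give
\[
\Ex\sum_{\text{cells }D}\Cp_{\lambda}(D)\le(200\delta^{-2})^{3}\cdot256\kappa=\ell^{O(1)}\kappa.
\]

Apply Lemma~\ref{lem:chain} to every cell, again with the scale $B$. Suppose first that the expected number of vertices receiving chains is at least $q|R|/2$. Then this number is at least $q|R|/4$ with probability at least $q/4$. By Markov's inequality, the sum of the weights exceeds $8/q$ times its mean with probability at most $q/8$. So some outcome gives (i).

\medskip\noindent\emph{Covering the cells.}
Otherwise, in expectation at least $q|R|/2$ vertices are anchored in their own cell at a scale at least $B$. Condition on step 1, and let $y$ be $(i,N'')$-anchored in its cell $D$, with $N''\ge B$. Then $y$ is also $(i,N'')$-anchored in $R$, so $N''\ge N'$ by the definition of $R_{1}$.

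Let $A$ be one of the winners of $D$. Every $z\in D$ has $s_{A}(z)>1/8$, and hence $\sigma_{A}^{+}(z)\ge1/(N\Gamma^{i+1})$. In particular, $|D|\le N\Gamma^{i+1}$, and so $N''\le M_{i}|D|\le NM_{i+1}$. Thus the scale $N''$ is used in building $\sk(A)$.

With probability at least $1/2$, the copy of $\cA_{i}^{N''}$ drawn there has a cloud that contains $y$ and at least $N''/M_{i}$ vertices of $D$. This cloud has $\sigma_{A}^{+}$-measure at least $N''/(NM_{i+1})$, so one of the samples hits it with probability at least $1-1/e$. Hence $y\in\sk(A)$ with probability at least $1/4$. The skeletons of distinct roots are independent. So, in expectation, at least $q|R|/128$ vertices of $K$ are captured by all three families.

\medskip\noindent\emph{Conclusion.}
If $\cF_{R}$ captures $y$ through the root $A$, then $y\in A^{+}$ unless Lemma~\ref{lem:acc}(a) fails at $y$. By \eqref{eq:few}, the clouds $A^{+}$ with $A\in\cF_{R}$ and $|A^{+}\cap R|<N/M_{i+1}$ contain at most $|R|/\Gamma$ vertices of $R$ in expectation.

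Call $y$ \emph{successful} if it lies in $K$, is captured by all three families, and lies in a cloud $A^{+}$ with $|A^{+}\cap R|\ge N/M_{i+1}$. The expected number of successful vertices is at least $q|R|/200$. Let $R^{*}$ be the set of vertices that are successful with probability at least $q/400$. Then $|R^{*}|\ge q|R|/400$.

We choose $c_{2}$ so that $p\le q/400$. The vertices of $R^{*}$ are then $\theta$-ready. They are $(i+1,N)$-anchored in $R$, because $\cA_{i+1}^{N}$ uses $1/p$ independent environments of type $\theta$. Proposition~\ref{pro:random}, applied to $K$, bounds $\Cp_{\theta}(R^{*})$. This proves (ii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Let $i=0$. If $B=1$, every vertex is anchored by its singleton. If $B>1$, the empty chains suffice.

Now assume the lemma for $i$. We prove it for $i+1$, a set $K$, and a scale $B^{*}$. Let $\kappa=\Cp_{\lambda}(K;P_{i+1}^{B^{*}})$. By monotonicity, $\kappa\ge\Cp_{\lambda}(R;P_{i}^{B})$ whenever $R\subseteq K$ and $B\le B^{*}$.

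Apply the lemma for $i$ to $K$ and $B^{*}$. The anchored vertices remain anchored at level $i+1$. We call the others \emph{open}. Each has a current chain of length $i$ and scale less than $B^{*}$.

While there are open vertices, let $B$ be the largest scale of their current chains, and let $R$ be the set of open vertices whose chains have that scale. Apply Lemma~\ref{lem:oneround}.
\begin{itemize}
\item In case (i), replace the current chains on $R^{*}$ by the new ones.
\item In case (ii), the vertices of $R^{*}$ cease to be open. If $N\ge B^{*}$, they are $(i+1,N)$-anchored in $K$ and need no chain. If $N<B^{*}$, append $\theta$ to their chains. This is allowed because $\theta$ has budget $B$.
\end{itemize}
Each round removes a $1/\ell^{O(1)}$ fraction of $R$, and the scales of open vertices never increase. So there are $\ell^{O(1)}$ rounds.

By subadditivity, the first $i$ terms of the final chains form an assignment of weight $\ell^{O(1)}\beta\kappa$. When we pass to length $i+1$, the definition of weight divides their contribution by $\beta$. The last terms contribute $\ell^{O(1)}\kappa$. So the weight is $\ell^{O(1)}\kappa$, which is at most $\beta\kappa$ for large $c_{3}$.
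\end{proof}

We now apply Lemma~\ref{lem:chain} with $i=L$, $K=S$ and $B=2^{\ell}$. By \eqref{eq:ell}, no vertex is anchored at this scale. By Proposition~\ref{pro:net}, $S$ has capacity at most $|\partial S|+\lambda|S|\le2\Lambda$. So every $y\in S$ receives a chain $\theta_{1}(y),\dotsc,\theta_{L}(y)$, which we fix from now on. For a type $\theta$ of level $j$, the set $S_{\theta}=\{y\in S:\theta_{j}(y)=\theta\}$ satisfies
\begin{equation}\label{eq:captheta}
\Cp_{\theta}(S_{\theta})\le2\beta^{L-j+1}\Lambda.
\end{equation}

\subsection*{Step 3: Pieces and accelerated walks}

Define $F_{0}=|S|$ and $F_{j}=\beta^{L-j+2}\sqrt{\Lambda F_{j-1}}$. Then $F_{j}\ge\Lambda$ for all $j$. As $\sum_{t\ge0}(t+2)2^{-t}=6$,
\begin{equation}\label{eq:FL}
F_{L}\le\beta^{6}\lambda^{1-2^{-L}}|S|.
\end{equation}
Thus the square roots keep the logarithmic losses from accumulating over the levels. We prove the next two lemmas by a joint induction.

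\begin{lemma}[Paths]\label{lem:paths}
There is a $\rho=\ell^{O(1)}$ for which the following holds. Let $0\le j\le L$, let $B$ be a scale, and let $U\subseteq S$. If $j\ge1$, assume that $\theta_{j}(y)$ has scale at most $B$ for all $y\in U$. Then every light family $\mathcal P$ in $H[U]$ and every vector function $f$ satisfy
\[
\Bigl(\sum_{\pi\in\mathcal P}\nabla_{\pi}f\Bigr)^{2}\le\rho\,\bigl(|\mathcal P|+F_{j}+|\partial U|\bigr)\,\cE(f;P_{j}^{B}).
\]
\end{lemma}

\begin{lemma}[Pieces]\label{lem:pieces}
Let $1\le j\le L$ and $U\subseteq S$. Draw a level-$j$ ensemble. Let $\cF$ denote either $\cF_{\mathrm{all}}$ in every environment, or $\cF_{S}$ in every environment. Then $U$ can be partitioned, without reference to the links, into \emph{pieces} and \emph{leftover} vertices so that the following hold.
\begin{itemize}
\item[\rm(a)] Each piece $Y$ has its own root $A\in\cF$, in an environment whose type is $\theta_{j}(y)$ for some $y\in U$. It satisfies $Y\subseteq\reg(A)$, and $g_{A}^{\cF}\ge\delta/2$ on $Y$.
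\item[\rm(b)] The expected number of leftover vertices is at most $\Lambda$.
\item[\rm(c)] $\Ex\sum_{Y}|\partial Y|\le F_{j}+9T|\partial U|$.
\end{itemize}
\end{lemma}

For $j=0$, Lemma~\ref{lem:paths} follows from the Cauchy--Schwarz inequality and Proposition~\ref{pro:net}, as the paths have total length at most $\Delta|S|$.

\begin{proof}[Proof of Lemma~\ref{lem:pieces} for $j$, given Lemma~\ref{lem:paths} for $j-1$]
We process the types $\theta_{j}(y)$, for $y\in U$, in order of non-increasing budget. For each type $\theta$, we go through its environments in turn and remove some pieces from the remaining set $U'$. We then declare what remains of $S_{\theta}$ to be leftover, and remove it too.

While we process a type of budget $B$, the type $\theta_{j}(y)$ has budget at most $B$ for all $y\in U'$. By the definition of a chain, Lemma~\ref{lem:paths} for $j-1$ therefore applies to $U'$ and $B$.

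Consider one environment of type $\theta$. Let $\chi$ be the potential that attains $\Cp_{\theta}(S_{\theta})$. Let $f$ be the vector function with coordinates $f_{A}=\chi g_{A}^{\cF}/\delta$, for $A\in\cF$. By Proposition~\ref{pro:margin} and \eqref{eq:captheta},
\[
\omega:=4\rho\,\cE(f;P_{j-1}^{B})\le\ell^{O(1)}\beta^{L-j+1}\Lambda.
\]
Let $I_{A}=\{y\in U':f_{A}(y)\ge1\}$ and $O_{A}=\{y\in U':f_{A}(y)\ge1/2\}$. The sets $O_{A}$ are disjoint. Choose $D_{A}$ with $I_{A}\subseteq D_{A}\subseteq O_{A}$ to minimize $r_{A}=e(D_{A},U'-D_{A})$, and let $r=\sum_{A}r_{A}$.

By Menger's theorem, there are $r_{A}$ edge-disjoint paths in $H[U']$ from $I_{A}$ to $U'-O_{A}$, each staying in $O_{A}$ until its last vertex. Together, over all $A$, these form a light family of $r$ paths, each with $\nabla_{\pi}f\ge1/2$. Lemma~\ref{lem:paths} gives $r^{2}\le\omega(r+F_{j-1}+|\partial U'|)$, and so
\[
r\le\omega+\sqrt{\omega F_{j-1}}+T\omega+\frac{|\partial U'|}{4T}.
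\]
Consequently,
\begin{equation}\label{eq:r}
2r+\Lambda\le z+|\partial U'|/T,\qquad\text{where } z=\ell^{O(1)}\beta^{L-j+1}\sqrt{\Lambda F_{j-1}}.
\end{equation}

Lemma~\ref{lem:grow} provides a set $Y_{A}$ with $\sk(A)\cap D_{A}\subseteq Y_{A}\subseteq\reg(A)\cap D_{A}$ and
\[
e(Y_{A},U'-Y_{A})\le e(Y_{A},D_{A}-Y_{A})+r_{A}\le e(Y_{A},\Omega-U')+2r_{A}+\lambda|D_{A}|.
\]
We remove the non-empty sets $Y_{A}$ as pieces. They satisfy (a), and their boundaries add up to at most $2|\partial U'|+2r+\Lambda\le3|\partial U'|+z$.

The edges counted by $e(Y_{A},\Omega-U')$ disappear from $\partial U'$. So the removal increases $|\partial U'|$ by at most $2r+\Lambda$. There are at most $T$ environments, and $(1+1/T)^{T}\le3$. By \eqref{eq:r}, at all times
\[
|\partial U'|\le3(|\partial U|+Tz+\Delta n_{0}),
\]
where $n_{0}$ is the total number of leftover vertices.

If $\cF$ captures a vertex of $U'\cap S_{\theta}$ through the root $A$, then that vertex lies in $I_{A}\cap\sk(A)\subseteq Y_{A}$. The vertices of $S_{\theta}$ are $\theta$-ready, so each is leftover with probability at most $(1-p)^{\ell/p}\le\lambda$. This proves (b).

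Summing over the environments gives $\Ex\sum_{Y}|\partial Y|\le9T|\partial U|+O(T^{2}z+T\Lambda)$. For large $c_{3}$, the last term is at most $F_{j}$. This proves (c).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:paths} for $j$, given Lemma~\ref{lem:pieces} for $j$]
Fix $U$, $\mathcal P$ and $f$. Draw a fresh ensemble, and partition $U$ using $\cF_{\mathrm{all}}$. All the environments used have scale at most $B$.

Call a piece \emph{good} if its root owns all of its vertices and \texttt{Shortcut} succeeded on the region of that root. By Lemmas~\ref{lem:acc} and~\ref{lem:shortcut}, all pieces are good except with probability $2T|S|2^{-\ell^{2}}\le\lambda$. If a piece $Y$ is good, then all the links of its root that lie in $H[Y]$ are active.

Mark the leftover vertices, the vertices of the pieces that are not good, and the set $Y^{*}$ of Lemma~\ref{lem:shortcut} for each good piece $Y$. Call an edge of $H[U]$ \emph{special} if it has a marked end or joins two pieces. The number $n_{1}$ of special edges satisfies $\Ex n_{1}\le\ell^{O(1)}(F_{j}+|\partial U|)$.

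Split the paths into special edges and maximal subpaths without special edges. This gives at most $|\mathcal P|+4n_{1}$ segments. The segments of the second kind form light families in the graphs $H[Y-Y^{*}]$. Let $\Sigma$ be the sum of $(\nabla f)^{2}$ over all segments. By Lemma~\ref{lem:shortcut} and Proposition~\ref{pro:net}, $\Ex\Sigma\le\ell^{O(1)}\cE(f;P_{j}^{B})$.

For every outcome, $\sum_{\pi\in\mathcal P}\nabla_{\pi}f\le\sqrt{(|\mathcal P|+4n_{1})\Sigma}$. Taking expectations and applying the Cauchy--Schwarz inequality once more proves the lemma. The resulting $\rho$ depends neither on $j$ nor on $\beta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Step 4 of the algorithm enforces (N.1).

Let $S_{0}\subseteq V$ satisfy the hypotheses of (N.2), and let $S$ be the union of its gadgets. Then $\mu(S_{0})\le|S|\le4\mu(S_{0})$. For large $c$ we have $f_{\epsilon}(\phi)\le\lambda$, so $S$ satisfies \eqref{eq:S}.

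Apply Lemma~\ref{lem:pieces} with $j=L$, $U=S$ and the families $\cF_{S}$. Call a vertex $y\in S$ \emph{served} if it lies in a piece $Y$, from an environment of some scale $N$, such that
\[
|\partial Y|\le\eta|Y|/4,\qquad|Y|\ge N/M_{L},\qquad\text{and the root of $Y$ is a candidate of $y$.}
\]
By Lemma~\ref{lem:pieces}, inequality \eqref{eq:few} and Lemma~\ref{lem:acc}(a), the expected number of vertices that are not served is at most
\[
\Lambda+\frac{4}{\eta}(F_{L}+9T\Lambda)+\frac{T|S|}{\Gamma}+T|S|2^{-\ell^{2}}.
\]
As $2^{-L}\le\epsilon/2$ and $(1+\epsilon)(1-\epsilon/2)\ge1$, we have $\lambda\le\lambda^{1-2^{-L}}\le2\phi\ell^{-c_{4}/2}$. Also, $\eta>h_{0}\phi/32$. By \eqref{eq:FL}, for large $c_{4}$ and $c_{5}$ the expectation is at most $|S|/100\le\mu(S_{0})/25$.

Call $v\in S_{0}$ \emph{good} if a uniform vertex of its gadget is served with probability at least $1/2$. A gadget has at least $d(v)$ vertices, so the vertices that are not good have volume at most $(2/25)\mu(S_{0})$.

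For a piece $Y$, let $b(Y)=\max(0,\lfloor\log(|Y|/16)\rfloor)$. Then $2^{b(Y)}\le|Y|\le2^{b(Y)+5}$ and $2^{b(Y)}\le\mu(S_{0})$. For each good $v$ there is a $b$ such that, with probability at least $1/(2\ell)$, the chosen vertex is served by a piece with $b(Y)=b$. We put $v$ in $S_{b}^{g}$ for one such $b$. This gives (N.2.a).

Run the algorithm with $v\in S_{b}^{g}$. With probability at least $1-e^{-5/2}>9/10$, one of the $5\ell$ repetitions has such a piece $Y$. Its environment has scale at most $M_{L}|Y|\le2^{b+5}M_{L}$, so $Y\subseteq X$.

The function $a(D)=|\partial D|-\eta|D|$ is submodular. By Lemma~\ref{lem:cut}, $C'$ minimizes it over the subsets of $X$ up to an additive error of $\gamma|X|\le\eta|Y|/4$. As $a(Y)\le-3\eta|Y|/4$, we have $a(C')<0$ and
\[
a(C'\cap Y)\le a(Y)+a(C')-a(C'\cup Y)\le-\eta|Y|/2.
\]
So $|C'\cap Y|\ge|Y|/2$, and \eqref{eq:round} applies to both $C'$ and $C'\cap Y$.

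Since $\maj(C'\cap Y)\subseteq C\cap S_{0}$, the integer $\mu(C\cap S_{0})$ is at least $|Y|/16$, and hence at least $2^{b}$. Moreover, $\mu(C)\le2|X|\le2^{b}W\le\mu(V)/2$, by the bound on $|X|$ in the next paragraph. Thus \eqref{eq:round} gives $\Phi(C)\le\phi$, and the algorithm returns $C$. This proves (N.2.b).

Finally, we bound the running time. By Lemma~\ref{lem:cost}, step 1 takes time $O(\ell T2^{b}M_{L}W_{L})=2^{b}\Gamma^{O(L^{3})}$, which also bounds $|X|$. So $1/\gamma\le\Gamma^{O(L^{3})}$, and by Lemma~\ref{lem:cut} the other steps take time $2^{b}\Gamma^{O(L^{3})}$ as well. As $\Gamma$ is at most a fixed power of $(\log k)/\phi$ and $L=O(\log(1/\epsilon))$, the total is at most $2^{b}W/2$ for large $c$. \qed

\section{Nearly Linear-Time Flow Procedures}\label{sec:flow}

We now prove Lemmas~\ref{lem:cut}, \ref{lem:grow} and~\ref{lem:shortcut}. The guarantees of \texttt{Grow} and \texttt{Shortcut} concern sets $D$ and $Y$ that the procedures never see. Their error terms must be proportional to the sizes of those sets, which may be far smaller than the input.

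\subsection{Procedure \texttt{Cut}}

\begin{proof}[Proof of Lemma~\ref{lem:cut}]
Contract $X$ to a source, give the edges capacities $w$, and join every other vertex to a sink by an arc of capacity $\eta$. The cut with source side $X\cup Z$ has capacity $w(\partial X)-\gain_{\eta}(Z)$.

Following~\cite{OZ}, run Dinic's algorithm until the residual distance from the source to the sink exceeds $h+1$, for a value $h$ chosen below. A search needs to expand only the source and the vertices whose sink arcs are saturated, and there are at most $w(\partial X)/\eta$ of the latter. Each augmentation sends at least $\gamma$. So there are $O(hn/\gamma)$ operations in all.

Let $Z_{j}$ be the set of vertices at residual distance between $1$ and $j$ from the source. If $Z_{1}$ is empty, the cut around the source is saturated, and we return $\emptyset$. Otherwise, let $1\le j\le h$. The sink arcs of $Z_{j}$ are saturated, and every residual arc leaving $X\cup Z_{j}$ starts in $Z_{j}-Z_{j-1}$. So the capacity of this cut exceeds the value of the flow by at most $2\Delta(\Delta+1)|Z_{j}-Z_{j-1}|$.

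If this excess were greater than $\gamma|Z_{j}|$ for every $j\le h$, then $|Z_{j}|$ would grow by a factor $1+\Omega(\gamma)$ at each step. For a suitable $h=O(\gamma^{-1}\log(n/\gamma))$, this contradicts $|Z_{h}|\le w(\partial X)/\eta$. We return a set $Z_{j}$ whose excess is at most $\gamma|Z_{j}|$.
\end{proof}

\subsection{Procedure \texttt{Grow}}

\texttt{Grow} slowly raises the price of the current boundary, and moves outward whenever a cheaper boundary is available. Its subroutine \texttt{Close} removes the error made by \texttt{Cut}.

\algbox{
$\mathtt{Close}(X,w)$
\begin{enumerate}
\item Set $t_{0}=\lceil\log(2+2w(\partial X)/\lambda)\rceil+1$, $\gamma=\lambda/(6t_{0})$ and $\eta_{t}=\lambda/2+3t\gamma$.
\item For $t=1,\dotsc,t_{0}$, set $Z_{t}=\mathtt{Cut}(X,w,\eta_{t},\gamma)$ and $X=X\cup Z_{t}$. Return $X$.
\end{enumerate}
$\mathtt{Grow}(K)$
\begin{enumerate}
\item Set $w_{0}\equiv1$, $X_{0}=\mathtt{Close}(K,w_{0})$ and $t_{1}=\lceil100\lambda^{-1}\log(10/\lambda)\rceil$.
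\item For $t=0,\dotsc,t_{1}-1$, obtain $w_{t+1}$ from $w_{t}$ by adding $\lambda$ on $\partial X_{t}$, and set $X_{t+1}=\mathtt{Close}(X_{t},w_{t+1})$. Return $X_{t_{1}}$.
\end{enumerate}}

\begin{lemma}[\texttt{Close}]\label{lem:close}
$\mathtt{Close}$ does not increase $w(\partial X)+\lambda|X|/2$. Its output satisfies
\begin{equation}\label{eq:closed}
w(\partial(X\cup Z))\ge w(\partial X)-\lambda|Z|\qquad\text{for all }Z\subseteq\Omega-X.
\end{equation}
\end{lemma}
\begin{proof}
The empty set has gain $0$. So, by Lemma~\ref{lem:cut},
\[
\gain_{\eta_{t-1}}(Z_{t})=\gain_{\eta_{t}}(Z_{t})+3\gamma|Z_{t}|\ge2\gamma|Z_{t}|.
\]
This proves the first claim, and shows that $|Z_{1}|\le2w(\partial X)/\lambda$.

The gains of successive additions add up. So after round $t$, no set has $\gain_{\eta_{t}}$ above $\gamma|Z_{t}|$. Hence $|Z_{t+1}|\le|Z_{t}|/2$, and $Z_{t_{0}}$ is empty. As $\eta_{t_{0}}=\lambda$, this gives \eqref{eq:closed}.
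\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:grow}]
Edges with no end in $X_{t}$ have weight $1$. Applying \eqref{eq:closed} to a single vertex shows that $w_{t}\le\Delta$ on $\partial X_{t}$. So all weights stay in $[1,\Delta+1]=[1,10]$.

By Lemma~\ref{lem:close}, the quantity $w_{t}(\partial X_{t})+\lambda|X_{t}|/2$ grows by a factor of at most $1+\lambda$ in each iteration. Hence $|X_{t}|\le|K|(2/\lambda)^{O(1)}$, and the time bound follows from Lemma~\ref{lem:cut}.

Fix a non-empty set $D$. Let
\[
Y_{t}=X_{t}\cap D,\qquad a_{t}=e(Y_{t},D-Y_{t}),\qquad\Psi_{t}=w_{t}(\partial Y_{t})+10\lambda|Y_{t}|.
\]
The set $Z=Y_{t+1}-Y_{t}$ is disjoint from $X_{t}$. By submodularity and \eqref{eq:closed},
\[
w_{t}(\partial Y_{t+1})-w_{t}(\partial Y_{t})\ge w_{t}(\partial(X_{t}\cup Z))-w_{t}(\partial X_{t})\ge-\lambda|Z|.
\]
The edges counted by $a_{t}$ lie in $\partial X_{t}$, so their weights rise by $\lambda$. At least $a_{t}-9|Z|$ of them remain in $\partial Y_{t+1}$. Therefore $\Psi_{t+1}\ge\Psi_{t}+\lambda a_{t}$.

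Suppose that no $Y_{t}$ satisfies the conclusion of the lemma. Then $a_{t}>e(Y_{t},\Omega-D)+\lambda|D|$ for all $t$. This implies $\Psi_{1}\ge\lambda^{2}|D|$ and $\Psi_{t}\le20a_{t}$. So
\[
\Psi_{t_{1}}\ge(1+\lambda/20)^{t_{1}-1}\lambda^{2}|D|>100|D|.
\]
This is impossible, as $\Psi_{t}\le10\Delta|D|+10|D|=100|D|$.
\end{proof}

\subsection{Procedure \texttt{Shortcut}}

We use three known results. In each, the graph has $n$ vertices and bounded degree, and the running time is $n\log^{O(1)}n$.
\begin{itemize}
\item[(F.1)] Suppose that the edges, the sources and the sinks of an undirected graph have polynomially bounded integer capacities. With high probability, one can find an integral flow of at least half the maximum value. This follows from Peng's approximate maximum flow algorithm~\cite{Peng} and flow rounding~\cite{LRS}.
\item[(F.2)] With high probability, one can partition a connected graph with $n\ge2$ into connected parts of at most $3n/4$ vertices, with the following property. If $\mathcal T$ is the set of ends of the edges between parts, then every vertex set $Z$ has at least $\min(|\mathcal T\cap Z|,|\mathcal T-Z|)/\log^{O(1)}n$ boundary edges. This is the first partitioning step of R\"acke, Shah and T\"aubig~\cite{RST}, run with the flows of~\cite{Peng}; see also~\cite[Section 4]{ADK}. Those papers state that the edges between parts are well linked, which in bounded degree gives the statement about their ends.
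\item[(F.3)] In the cut-matching game~\cite{KRV} on an even number of points, a randomized player proposes $O(\log^{2}n)$ bisections, and each is answered by an arbitrary perfect matching across it. With high probability, the union of the matchings has edge expansion $\Omega(1)$.
\end{itemize}

\algbox{
$\mathtt{Shortcut}(X)$
\begin{enumerate}
\item Starting from the components of $H[X]$, apply (F.2) recursively down to single vertices. Call the resulting sets \emph{blocks}. The \emph{terminals} $\mathcal T_{Q}$ of a block $Q$ are the ends of the edges between its children. If $|Q|=1$, set $\mathcal T_{Q}=Q$.
\item For each block $Q$, play the game (F.3) on two copies of each terminal, realizing the matchings by paths in $H[Q]$. Identifying the copies gives an expander $\mathcal X_{Q}$ on $\mathcal T_{Q}$.
\item For each block $Q$ and each proper ancestor $Q'$, use (F.1) to find edge-disjoint paths in $H[Q]$ from $\mathcal T_{Q'}\cap Q$ to $\mathcal T_{Q}$, with distinct starts and distinct ends, and at least half as many as possible. Paths of length zero are allowed. Call these the \emph{connectors} of $(Q',Q)$.
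\item Return the paths from steps 2 and 3 that have at most $1/\lambda$ edges.
\end{enumerate}}

\begin{proof}[Proof of Lemma~\ref{lem:shortcut}]
By (F.2) and the max-flow min-cut theorem, any two equally large sets of copies of terminals can be matched in $H[Q]$ with congestion $\ell^{O(1)}$. So $O(\ell)$ applications of (F.1) produce each matching in step 2. The hierarchy has depth $O(\ell)$. Hence every vertex lies on at most $\ell^{c_{1}}$ of the paths from steps 2 and 3, for a suitable $c_{1}$, and the total time is $|X|\ell^{O(1)}$.

We make the failure probability small by repeating each randomized step $\ell^{O(1)}$ times. In step 3 we keep the largest flow. In steps 1 and 2 we check the sizes and the congestion directly, and the spectral gap of $\mathcal X_{Q}$ by the power method. If no attempt passes, we return no links. Thus, with overwhelming probability, step 3 succeeds and every $\mathcal X_{Q}$ has degree at most $\ell^{O(1)}$ and edge expansion at least $h=\ell^{-O(1)}$. We assume this from now on.

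\medskip\noindent\emph{The set $Y^{*}$.}
Fix $Y\subseteq X$. Call a path from step 2 or 3 \emph{broken} if it has an end in $Y$ and either leaves $Y$ or has more than $1/\lambda$ edges. By the congestion bound, at most $\ell^{c_{1}}(|\partial Y|+\lambda|Y|)$ paths are broken.

Suppose that $\mathcal X_{Q}$ has $n$ vertices and $m_{Q}$ broken edges. Delete these edges. Then, as long as possible, \emph{prune} a set of at most half of the remaining vertices whose expansion in the remaining graph is less than $h/2$. The union $Z$ of the pruned sets always satisfies
\[
h\min(|Z|,n-|Z|)\le m_{Q}+h|Z|/2.
\]
If $|Z|$ stays at most $n/4$, then $|Z|\le2m_{Q}/h$. Otherwise, when $|Z|$ first exceeds $n/4$ it is at most $5n/8$, and the inequality gives $n\le40m_{Q}/h$. In either case, at most $40m_{Q}/h$ terminals are pruned.

The surviving terminals $\mathcal T_{Q}^{*}$ span a graph of unbroken paths with expansion at least $h/2$. This graph is connected. So if one survivor is in $Y$, then all are, and these paths are links in $H[Y]$. In that case, writing $\bar f_{Q}$ for the mean of $f$ on $\mathcal T_{Q}^{*}$, Cheeger's inequality gives
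\begin{equation}\label{eq:poincare}
\sum_{x\in\mathcal T_{Q}^{*}}\|f(x)-\bar f_{Q}\|^{2}\le\ell^{O(1)}\sum_{\text{links $\pi$ of $\mathcal X_{Q}$ in $H[Y]$}}(\nabla_{\pi}f)^{2}.
\end{equation}

Suppose that $(Q',Q)$ has $r$ connectors. By the max-flow min-cut theorem, there is a \emph{separator} of at most $2r$ vertices that meets every path in $H[Q]$ from $\mathcal T_{Q'}$ to $\mathcal T_{Q}$. Call a connector \emph{intact} if it is unbroken and runs from $\mathcal T_{Q'}^{*}$ to $\mathcal T_{Q}^{*}$. Call the pair \emph{spoiled} if fewer than half of its connectors are intact.

Let $Y^{*}$ consist of the vertices of $Y$ that are pruned in some block or lie in the separator of a spoiled pair. Each pruned terminal is an end of at most $\ell^{c_{1}}$ connectors. So $|Y^{*}|\le\ell^{O(1)}(|\partial Y|+\lambda|Y|)$.

\medskip\noindent\emph{The inequality.}
Let $\pi$ be a path of positive length in $H[Y-Y^{*}]$, and let $Q_{0}$ be the smallest block that contains it. The path meets two children of $Q_{0}$, so it contains a terminal $x_{0}$ of $Q_{0}$. We follow $\pi$ from $x_{0}$ toward one of its ends, $y$.

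Suppose that $x_{t}\in\mathcal T_{Q_{t}}$, that the subpath from $x_{t}$ to $y$ lies in $Q_{t}$, and that $|Q_{t}|>1$. Let $x_{t}'$ be the last terminal of $Q_{t}$ on this subpath. Let $Q_{t+1}$ be the smallest block containing the subpath from $x_{t}'$ to $y$. This block is a proper descendant of $Q_{t}$, and the latter subpath contains one of its terminals, $x_{t+1}$.

The segment from $x_{t}'$ to $x_{t+1}$ runs in $H[Q_{t+1}]$ from $\mathcal T_{Q_{t}}$ to $\mathcal T_{Q_{t+1}}$, and it avoids $Y^{*}$. So the pair $(Q_{t},Q_{t+1})$ is not spoiled, and both blocks have survivors in $Y$. We say that $\pi$ \emph{uses} this pair.

After $O(\ell)$ steps we reach the block $\{y\}$, whose mean is $f(y)$. Doing the same toward the other end of $\pi$, we obtain
\[
(\nabla_{\pi}f)^{2}\le O(\ell)\sum_{(Q',Q)\text{ used by }\pi}\|\bar f_{Q'}-\bar f_{Q}\|^{2}.
\]

Every path that uses a pair meets its separator. As $\mathcal P$ is light, a pair with $r$ connectors is used $O(r)$ times. If it is used at all, then it has at least $r/2$ intact connectors, and these are links in $H[Y]$. For an intact connector $\pi'$ from $x'$ to $x$,
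\[
\|\bar f_{Q'}-\bar f_{Q}\|^{2}\le3\bigl(\|f(x')-\bar f_{Q'}\|^{2}+(\nabla_{\pi'}f)^{2}+\|f(x)-\bar f_{Q}\|^{2}\bigr).
\]
Sum this over the intact connectors of all the pairs that are used. Each terminal is an end of at most $\ell^{c_{1}}$ connectors, so \eqref{eq:poincare} completes the proof.
\end{proof}

\end{document}
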